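# Limits of Weak PINNs with Inflow Boundary Data: Shock Cost, Boundary Layers and a Critical Time for Standing Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization of weak PINN losses for scalar conservation laws on an interval. Integrals and dual norms are evaluated exactly, and the trial functions are uniformly bounded with spatial slope at most $K\to\infty$. We prove a sharp lower bound for the dual norm of the residual near a shock, with no assumption on the shape of the approximation. We then consider the Burgers equation with odd data, a single standing shock and inflow at both ends. Near-minimizers of the loss of Chaumet and Giesselmann converge to the entropy solution if and only if no characteristic from the boundary reaches the shock before the final time $T$. This holds for both of their boundary penalties, every penalty weight and every exponent $1<p<\infty$. For their standing shock benchmark with the Dirichlet penalty we compute the limit explicitly. For $p=2$ its relative $L^1$ error tends to $1-1/\sqrt3\approx42\%$ as $T\to\infty$. We also prove non-convergence of the original Kruzhkov loss for interior Riemann shocks of convex fluxes ($f''>0$) that are reached by inflow data. For the standing shock problems, test functions that need not vanish on the boundary restore convergence.

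## 1. Introduction

Weak physics informed neural networks (wPINNs) approximate entropy solutions by minimizing residuals in dual norms [5]. Chaumet and Giesselmann [3] explained why such norms are needed at shocks and gave an efficient way to compute them. They also extended the method to weak boundary conditions and to systems. On long time intervals they observed that networks sometimes get rid of a shock by making an error at early times. They attributed this to local minima and a lack of causality, and avoided it by training on short time slices.

This paper asks how far the method could be improved by wider networks and perfect optimization. We minimize the continuous loss over all uniformly bounded functions with spatial slope at most $K$, and let $K\to\infty$. Networks of unrestricted width that obey these bounds reach the same infimum.

Our first aim is to determine the cost of a shock. In [3], the $W^{-1,p}$ norm of the residual is bounded from above for stationary profiles, and this bound is at best of order $K^{-1/p}$. Theorem 1 gives the matching lower bound, with the exact constant, for arbitrary time-dependent approximations.

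The cost grows with the strength of the shock, so the loss rewards any change that weakens it. Such a change is available at an inflow boundary. The test functions vanish there, and a thin layer can join the prescribed boundary value to a different interior value. A layer of height $h$ costs $O(h^{p+1}/K)$. Once its effect reaches the shock, it saves an amount of order $h/K$.

Our second aim is to turn this comparison into a description of the minimizers. We treat the Burgers equation with odd data, one standing shock and inflow at both ends. Theorem 2 shows that near-minimizers converge to the entropy solution exactly when $T$ does not exceed the arrival time of the first boundary characteristic at the shock. For the benchmark $u_0=-\operatorname{sign}x$ on $(-1,1)$ this time is $1$, and the experiment in [3] stops at $T=0.5$. With the Dirichlet penalty and $p=2$, Theorem 3 identifies the limit for every $T$. It is odd in $x$ and equals

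$$
\min\Big\{1,\ \max\Big\{\frac1{\sqrt3},\ \frac{1+x}{t},\ \frac{-x}{T-t}\Big\}\Big\}\qquad\text{for }-1<x<0 .
$$

For $T>1$ this function is wrong at arbitrarily early times, by an amount that depends on $T$. Causality therefore fails already at the global minimum.

Our third aim is to locate the cause. Theorem 4 shows that the original loss, which uses all Kruzhkov entropies, also fails once inflow data reach a Riemann shock that stays inside the domain. Here the flux is any function with $f''>0$, and the shock may move. Proposition 3 shows that removing the zero boundary condition from the test functions restores convergence for our standing shock problems, for every $T$.

Section 2 reviews related work. Section 3 defines the loss and computes the cost of a shock. Section 4 contains the critical time and the explicit limit, and Section 5 contains the extensions. A compactness lemma is proved in Appendix A.

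## 2. Background on wPINNs

De Ryck, Mishra and Molinaro [5] introduced wPINNs. Their error bound concerns periodic solutions and uses a special family of test functions from the doubling of variables. Zhou and Shi [20] prove stability and convergence for a related loss on closed manifolds. Cao, Li and Li [2] obtain convergence rates for another entropy loss, for solutions supported away from the boundary. None of these results involves inflow data, so they do not conflict with ours.

The negative results known to us concern strong residuals or discretized losses. The $L^2$ residual of a sharpening shock profile diverges [3], and it favors smearing of sufficiently wide viscous profiles [16]. Finite test spaces cause non-uniqueness [11]. The closest result is due to Esteve-Yagüe, Tsai and Osher [7]. For a stationary conservation law with transonic boundary data, they show that minimizing sequences of the strong residual converge to a continuous function that is not a solution. Their infimum is positive. In our setting the loss tends to zero along approximations of the correct solution, and minimization still selects a different one.

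Boundary conditions for scalar conservation laws go back to [1]. The weak penalty of [3] is based on the boundary entropy inequality of [6, 10]. Test functions that do not vanish on the inflow boundary are standard in this theory [17] and in least-squares finite element methods [9]. Section 5.3 borrows this idea.

Theorem 1 says that a one-dimensional transition profile is optimal. Results of this kind are known for smectic and Aviles–Giga energies, where derivatives are penalized and the proofs use calibrations [8, 15]. We have a pointwise constraint instead, and we apply the sup-convolution of [12] to a primitive of the trial function. We also use compensated compactness [14, 19] and the kinetic description of conservation laws [13].

## 3. Explaining the loss of boundary data

### 3.1. Loss Definition

Let $D=(-1,1)$ and $Q=(0,T)\times D$. We consider $u_t+f(u)_x=0$ with $f\in C^2(\mathbb R)$, initial data $u_0\in L^\infty(D)$ and Lipschitz boundary data $g(t,\pm1)$. Let $(\eta,q)$ be a $C^2$ entropy pair. Fix $1<p<\infty$ with conjugate exponent $p'$, and write $z^+=\max\{z,0\}$. For $h\in L^1(D)$ set

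$$
\|h\|_{-1,p}=\sup\Big\{\int_Dh\varphi\,dx:\ \varphi\in W^{1,p'}_0(D),\ \|\varphi'\|_{L^{p'}}\le1\Big\}=\min\{\|a\|_{L^p(D)}:\ a'=h\}.
$$

**Definition 1 (Modified wPINN loss).** Let $v$ be Lipschitz on $\overline Q$, let $\mathcal R[v]=v_t+f(v)_x$, and fix $\lambda>0$. We set $\mathcal L=\mathcal L_{\rm pde}+\mathcal L_{\rm ent}+\lambda(\mathcal L_{\rm ic}+\mathcal L_{\rm bc})$, where

$$
\mathcal L_{\rm pde}=\int_0^T\|\mathcal R[v]\|_{-1,p}^p\,dt,\qquad
\mathcal L_{\rm ent}=\int_0^T\|(\eta'(v)\mathcal R[v])^+\|_{-1,p}^p\,dt,\qquad
\mathcal L_{\rm ic}=\|v(0,\cdot)-u_0\|_{L^2(D)}^2 .
$$

The term $\mathcal L_{\rm bc}$ is the squared $L^2((0,T)\times\partial D)$ norm of either $v-g$ (the *Dirichlet penalty*) or $(-n\,G(v,g))^+$ (the *weak penalty*). Here $n$ is the outer normal and

$$
G(v,g)=q(v)-q(g)-\eta'(g)\big(f(v)-f(g)\big).
$$

Up to a constant factor, the interior terms are the exact values of the concave maximization problems in [3, Section 4.2]. For $p=2$ they are also the squared $L^2(0,T;H^{-1})$ norms of [3, Section 4.1].

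### 3.2. Boundary Layers

If slopes are unrestricted, the boundary penalty has no effect on the infimum.

**Proposition 1.** *For every Lipschitz $v$ there are uniformly bounded Lipschitz functions $v_\epsilon\to v$ in $L^1(Q)$ that equal $g$ on $(0,T)\times\partial D$ and satisfy*

$$
\mathcal L(v_\epsilon)\to\mathcal L_{\rm pde}(v)+\mathcal L_{\rm ent}(v)+\lambda\mathcal L_{\rm ic}(v).
$$

*Proof.* Put $v_\epsilon=v+\sum_\pm\big(g(t,\pm1)-v(t,\pm1)\big)(1-|x\mp1|/\epsilon)^+$. Both interior residuals change by at most $C/\epsilon$, and only within distance $\epsilon$ of $\partial D$. The changes have bounded primitives supported in the same set, so their dual norms are $O(\epsilon^{1/p})$. The initial term changes by $O(\epsilon)$. ∎

Thus the boundary data can influence the infimum only through a limit on the steepness of the trial functions. We make this limit explicit.

**Definition 2 (Near-optimal sequences).** Fix $M>0$. Let $\mathcal V_K$ be the set of Lipschitz functions on $\overline Q$ with $|v|\le M$ and $|v_x|\le K$, and let $m_K=\inf_{\mathcal V_K}\mathcal L$. A sequence $v_K\in\mathcal V_K$, $K\to\infty$, is *near-optimal* if $\mathcal L(v_K)\le(1+o(1))\,m_K$.

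**Remark 1.** The value $m_K$ is also the infimum over the tanh networks in $\mathcal V_K$ of any fixed depth and arbitrary width. Given $v\in\mathcal V_K$, extend it by the nearest point projection onto $\overline Q$, mollify it, and multiply it by $1-\delta$. The resulting functions satisfy both bounds strictly. They converge to $v$ uniformly, with bounded and almost everywhere convergent gradients, so their losses converge. Networks with one hidden layer are dense in $C^1(\overline Q)$ [18, Theorem 4.1], and further layers can approximate the identity. Hence near-optimal sequences of networks exist whenever $m_K>0$, which is the case in all problems below.

The following computation motivates our results. Take $f(u)=\eta(u)=u^2/2$ and $0<b\le1$. Let $v$ be the odd stationary profile that falls from $1$ to $b$ next to $x=-1$, stays at $b$, and falls from $b$ to $-b$ around $x=0$. Let all its ramps have slope $-K$. The entropy term vanishes, because $v\mathcal R[v]=v^2v_x\le0$. The residual has the primitive $a=f(v)-f(b)$, and

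$$
K\int_D|a|^p\,dx=2\int_0^1|f(\xi)-f(b)|^p\,d\xi. \tag{1}
$$

For $p=2$ this is $4/15$ at the correct value $b=1$, and only $2/45$ at $b=1/\sqrt3$. To draw conclusions about minimizers, we need lower bounds for all trial functions, and we must respect the initial data.

### 3.3. The Cost of a Shock

Let $v_K\in\mathcal V_K$ converge to $\bar u$ in $L^1(Q)$, with $\mathcal L_{\rm pde}(v_K)\to0$. Let $a_K(t,\cdot)$ be the primitive of $\mathcal R[v_K](t,\cdot)$ of least $L^p$ norm, so that $\mathcal L_{\rm pde}(v_K)=\iint_Q|a_K|^p$. Define

$$
w_K(t,x)=\int_0^xv_K(0,y)\,dy+\int_0^t\big(a_K-f(v_K)\big)(\tau,x)\,d\tau .
$$

This function is Lipschitz and satisfies

$$
\partial_xw_K=v_K,\qquad \partial_tw_K=a_K-f(v_K). \tag{2}
$$

For fixed $K$ the functions $a_K(t,\cdot)$ are uniformly Lipschitz. Hence, for almost every $t$, the second identity holds at every $x$. Averaging over intervals of length $\delta$ gives

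$$
|w_K(t,x)-w_K(t',x)|\le2M\delta+\delta^{-1/p}|t-t'|^{1/p'}\|\partial_tw_K\|_{L^p(Q)} .
$$

So the $w_K$ are equicontinuous. They converge uniformly to the Lipschitz function $w$ with $w(0,0)=0$, $w_x=\bar u$ and $w_t=-f(\bar u)$.

We say that $\bar u$ has *traces* $u_\pm$ along a Lipschitz curve $\gamma:[0,T]\to D$ if

$$
\lim_{r\downarrow0}\frac1r\int_0^r|\bar u(t,\gamma(t)\pm y)-u_\pm(t)|\,dy=0\qquad\text{for almost every }t .
$$

Differentiating $\frac1r\int_0^rw(t,\gamma(t)\pm y)\,dy$ in $t$ and letting $r\to0$ then yields

$$
\frac{d}{dt}w(t,\gamma(t))=\gamma'u_--f(u_-)=\gamma'u_+-f(u_+). \tag{3}
$$

For $u_-\ge u_+$, let $\ell$ be the affine function that agrees with $f$ at $u_\pm$, and put

$$
\Phi(u_-,u_+)=\int_{u_+}^{u_-}|\ell(\xi)-f(\xi)|^p\,d\xi .
$$

**Theorem 1 (Cost of a shock).** *Let $v_K\in\mathcal V_K$, $v_K\to\bar u$ in $L^1(Q)$ and $\mathcal L_{\rm pde}(v_K)\to0$. Suppose that $\bar u$ has traces $u_-\ge u_+$ along $\gamma$. Then, for every sufficiently small $r>0$,*

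$$
\liminf_{K\to\infty}K\iint_{|x-\gamma(t)|<r}|a_K|^p\,dx\,dt\ \ge\ \int_0^T\Phi(u_-(t),u_+(t))\,dt .
$$

The bound is attained for a shock between constant states. Indeed, the ramp of slope $-K$ that travels with the shock has residual $\partial_x(f(v)-\ell(v))$, so $K\mathcal L_{\rm pde}\le T\Phi$.

*Proof.* We may assume that the left side is a finite limit. Fix $N>2M/r$. For $|\xi|<M$ put

$$
W_K(t,\xi)=\max_{|y|\le r}\Big(w_K(t,\gamma(t)+y)-\xi y-\frac N2y^2\Big),
$$

and let $Y_K(t,\xi)$ be the smallest maximizer. By the choice of $N$ it is an interior point, so

$$
v_K(t,\gamma+Y_K)-NY_K=\xi .
$$

Set $A_K(t,\xi)=a_K(t,\gamma+Y_K)$. The map $y\mapsto v_K(t,\gamma+y)-Ny$ is $(K+N)$-Lipschitz and sends $Y_K(t,\xi)$ to $\xi$. The area formula gives

$$
\int_{-M}^M|A_K(t,\xi)|^p\,d\xi\le(K+N)\int_{-r}^r|a_K(t,\gamma+y)|^p\,dy. \tag{4}
$$

If we freeze $y=Y_K(t,\xi)$, the expression being maximized touches the Lipschitz function $W_K(\cdot,\xi)$ from below at $t$. Their time derivatives therefore agree almost everywhere. By (2),

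$$
A_K=\partial_tW_K+f(\xi+NY_K)-\gamma'(\xi+NY_K).
$$

The $W_K$ converge uniformly to the function $W$ defined in the same way from $w$. They are convex in $\xi$ with subgradient $-Y_K$. Hence $Y_K\to Y=-\partial_\xi W$ almost everywhere. By (4) the $A_K$ are bounded in $L^p$, so they converge weakly to

$$
A=\partial_tW+f(\xi+NY)-\gamma'(\xi+NY).
$$

Let $E_N$ be the set where $W(t,\xi)=w(t,\gamma(t))$. The gradients of these two Lipschitz functions agree almost everywhere on $E_N$. There we have $Y=0$, and (3) gives $A=f(\xi)-f(u_+)-\gamma'(\xi-u_+)$. This equals $f(\xi)-\ell(\xi)$ when $u_+<\xi<u_-$. By (4) and weak lower semicontinuity, the left side in the theorem is at least

$$
\iint_{E_N\cap\{u_+<\xi<u_-\}}|f-\ell|^p\,d\xi\,dt .
$$

Finally, suppose that the traces exist at time $t$ and that $u_+(t)<\xi<u_-(t)$. Then $w(t,\gamma+y)-w(t,\gamma)-\xi y$ is nonpositive for small $|y|$, and it is always at most $2M|y|$. So $(t,\xi)\in E_N$ for all large $N$. Letting $N\to\infty$ completes the proof. ∎

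A jump in the initial data has a cost of the same order.

**Lemma 1.** *If $u_0$ has one-sided limits $u_->u_+$ at $x_0\in D$, then every sequence $v_K\in\mathcal V_K$ satisfies $\liminf K\mathcal L_{\rm ic}(v_K)\ge(u_--u_+)^3/12$.*

*Proof.* Pass to a subsequence that realizes the lower limit and along which $v_K(0,x_0)\to c$. We have $|v_K(0,x_0\pm z/K)-v_K(0,x_0)|\le z$. Fatou's lemma gives the lower bound $\frac13[((u_--c)^+)^3+((c-u_+)^+)^3]$. This is smallest at $c=(u_-+u_+)/2$. ∎

## 4. Standing Shocks and the Critical Time

### 4.1. Setup

In this section $f(u)=\eta(u)=u^2/2$, as in the Burgers experiments of [3]. Then $G(v,g)=(v-g)^2(2v+g)/6$.

**Definition 3 (Standing shock problem).** Let $U\in C^1([0,T]\times[-1,0])$ solve $U_t+UU_x=0$ with $0<U\le M$. Let $u$ be its odd extension in $x$. The data are $u_0=u(0,\cdot)$, the value $g(t):=U(t,-1)$ at $x=-1$, and the value $-g(t)$ at $x=1$. The *benchmark* is the case $U\equiv1$.

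The function $u$ is the entropy solution, and both ends are inflow boundaries. The loss is invariant under $v(t,x)\mapsto-v(t,-x)$, but we do not assume that trial functions are odd. For $F\ge0$ put

$$
\beta_g(F)=\int_0^g\big((f(\xi)-F)^+\big)^p\,d\xi,\qquad \sigma(F)=\int_0^\infty\big((F-f(\xi))^+\big)^p\,d\xi .
$$

Both functions are convex and $C^1$. We have $\Phi(s,-s)=2\sigma(f(s))=2c_ps^{2p+1}$, with $c_p>0$ and $c_2=2/15$. Let $I_0=\frac23\lambda U(0,0)^3$ be the initial cost given by Lemma 1.

The next lemma supplies competitors.

**Lemma 2.** *Let $V$ be a Lipschitz solution of the Burgers equation on $[0,T]\times[-1,0]$. Assume $0<V\le M$, $V(0,\cdot)=u_0$ and $b:=V(\cdot,-1)\le g$. Put $s=V(\cdot,0)$. Then*

$$
\limsup_{K\to\infty}Km_K\le2\int_0^T\big[\beta_g(f(b))+\sigma(f(s))\big]dt+I_0 .
$$

*Proof.* For $x\le0$ set

$$
v=\min\big\{\max\{V,\ g(t)-K(x+1)\},\ -Kx\big\},
$$

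and extend $v$ oddly. For large $K$ it belongs to $\mathcal V_K$ and attains the boundary data. Also $v(0,x)=\min\{u_0,-Kx\}$ for $x<0$, so $\lambda K\mathcal L_{\rm ic}\to I_0$.

For $x<0$ the residual vanishes almost everywhere on $\{v=V\}$. It equals $g'-Kv$ on the boundary ramp, where $v\ge\min V>0$, and $-Kv$ on the shock ramp. Thus $v\mathcal R[v]\le0$ for large $K$, and $\mathcal L_{\rm ent}(v)=0$.

The primitive $a=\int_{-1/2}^x\mathcal R[v]\,dy$ is even, uniformly bounded, and supported within distance $M/K$ of $\{-1,0,1\}$. For $0<z<M$,

$$
a\Big(t,-1+\frac zK\Big)\to\int_z^M(g-y)\mathbf 1_{\{g-y>b\}}\,dy=\big(f((g-z)^+)-f(b)\big)^+,
$$

$$
a\Big(t,-\frac zK\Big)\to-\int_z^My\,\mathbf 1_{\{y<s\}}\,dy=-\big(f(s)-f(z)\big)^+ .
$$

Dominated convergence gives the claim. ∎

Conversely, a limit of functions with small loss is determined by its own inflow values, which need not equal $g$. We prove this in Appendix A.

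**Lemma 3.** *Let $v_n$ be Lipschitz with $|v_n|\le M$ and $(\mathcal L_{\rm pde}+\mathcal L_{\rm ent}+\mathcal L_{\rm ic})(v_n)\to0$. Then a subsequence converges in $L^1(Q)$ to a weak solution $\bar u$ with $\bar u\ge0$ for $x<0$. There are measurable $b,s:(0,T)\to[0,M]$ with the following properties.*

1. *We have $\bar u(\cdot,x)\to b$ in $L^1(0,T)$ as $x\downarrow-1$, and $\bar u$ has traces $u_-=s$, $u_+=-s$ along $x=0$.*
2. *For $\xi>0$, let $\rho(\tau,\xi)=\mathbf 1_{\{\xi<u_0(-1-\xi\tau)\}}$ if $-1/\xi<\tau<0$, and $\rho(\tau,\xi)=\mathbf 1_{\{\xi<b(\tau)\}}$ if $0<\tau<T$. Then, for almost all $t$, $x<0$ and $\xi>0$,*

$$
\mathbf 1_{\{\xi<\bar u(t,x)\}}=\rho\Big(t-\frac{x+1}\xi,\xi\Big),\qquad \mathbf 1_{\{\xi<s(t)\}}=\rho\Big(t-\frac1\xi,\xi\Big). \tag{5}
$$

*The same statements hold for $-\bar u(t,-x)$, with a function $\tilde b$ in place of $b$ and the same $s$. The exact solution satisfies (5) with $b=g$ and $s=U(\cdot,0)$.*

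### 4.2. The Critical Time

The first boundary characteristic reaches the shock at time $T_*=1/g(0)$.

**Theorem 2 (Critical time).** *Consider a standing shock problem with either boundary penalty, any $\lambda>0$ and any $1<p<\infty$. Let $v_K$ be near-optimal.*

1. *If $T\le T_*$, then $v_K\to u$ in $L^1(Q)$.*
2. *If $T>T_*$, then $\liminf_{K\to\infty}\|v_K-u\|_{L^1(Q)}>0$.*

*Proof.* Put $E_u=2\int_0^T\sigma(f(U(t,0)))\,dt+I_0$. Lemma 2 with $V=U$ gives $\limsup K\mathcal L(v_K)\le E_u$.

*Part 1.* By Lemma 3, it suffices to show that the limit $\bar u$ of any convergent subsequence equals $u$.

For $t<T$ we have $U(t,0)\le1/t$. Otherwise the backward characteristic from $(t,0)$ would cross the characteristic $x=-1+g(0)t$. So $\xi<U(t,0)$ implies $t-1/\xi<0$, and there $\rho$ does not depend on $b$. Comparing (5) for $\bar u$ and for $u$ gives $s\ge U(\cdot,0)$.

By Theorem 1 and Lemma 1, the strip $|x|<1/4$ and the initial term already contribute $E_u$ to $\liminf K\mathcal L(v_K)$. Consequently

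$$
K\iint_{|x|>1/4}|a_K|^p\to0,\qquad K\mathcal L_{\rm ent}(v_K)\to0. \tag{6}
$$

Let $0\le\psi\in C_c^1(0,T)$ and $0<r<1/4$. Let $\zeta(x)\in[0,1]$ be Lipschitz and supported in $[-1,-1+2r]$. We multiply the identity

$$
(v-g)\mathcal R[v]=\partial_t\tfrac12(v-g)^2+g'(v-g)+\partial_xG(v,g)
$$

by $\psi\zeta$ and integrate. Uniformly over Lipschitz $v$ with $|v|\le M$, this gives

$$
\iint(v-g)\mathcal R[v]\psi\zeta=-\zeta(-1)\int\psi\,G(v(t,-1),g)\,dt-\iint G(v,g)\psi\zeta'+O(r). \tag{7}
$$

Choose $\zeta$ piecewise linear, rising from $0$ to $1$ on $[-1,-1+r/K]$ and falling from $1$ to $0$ on $[-1+r,-1+2r]$. Then $\|\zeta'\|_{L^{p'}}\le C_rK^{1/p}$. For $v=v_K$, the left side of (7) is at most

$$
\iint(v_K\mathcal R[v_K])^+\psi\zeta+\iint g\psi\,a_K\zeta',
$$

which tends to zero by (6). On the rising interval we have $G(v_K,g)\le G(v_K(t,-1),g)^++Cr$. Either penalty forces $G(v_K(\cdot,-1),g)^+\to0$ in $L^2(0,T)$. Letting $K\to\infty$, we obtain

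$$
\int_0^T\psi\,\frac1r\int_{-1+r}^{-1+2r}G(\bar u,g)\,dx\,dt\le Cr. \tag{8}
$$

Letting $r\to0$ gives $(b-g)^2(2b+g)\le0$ almost everywhere. Since $b\ge0$ and $g>0$, we get $b=g$. By symmetry $\tilde b=g$, and (5) gives $\bar u=u$.

*Part 2.* If a subsequence converges to $u$, then $\liminf K\mathcal L(v_K)\ge E_u$ along it, by Theorem 1 and Lemma 1. So it suffices to prove $\limsup Km_K<E_u$.

The characteristic from $(\tau,-1)$ reaches $x$ at time $\Theta(\tau,x)=\tau+(x+1)/g(\tau)$. Choose $\tau_1>0$ such that $\Theta(\tau,0)<T$ on $[0,\tau_1]$. Differentiating $U(\Theta,x)=g(\tau)$ gives $U_t\Theta_\tau=g'$. If $\Theta_\tau$ vanished at some point, we would have $g'=0$ there and hence $\Theta_\tau=1$, a contradiction. As $\Theta_\tau=1$ at $x=-1$, we have $\Theta_\tau>0$ on $[0,\tau_1]\times[-1,0]$.

Fix a nonzero $0\le\psi\in C_c^1(0,\tau_1)$, put $g_h=g-h\psi$, and define $\Theta_h$ from $g_h$. For small $h>0$, the map $(\tau,x)\mapsto(\Theta_h,x)$ is a $C^1$ diffeomorphism onto the same region as for $h=0$. Set $V(\Theta_h(\tau,x),x)=g_h(\tau)$ in this region and $V=U$ elsewhere. Then $V$ satisfies the assumptions of Lemma 2.

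Its boundary cost is $\int\beta_g(f(g_h))\,dt=O(h^{p+1})$. On the affected time interval, its shock cost is

$$
\int\sigma(f(V(t,0)))\,dt=c_p\int_0^{\tau_1}g_h^{2p+1}\Big(1-\frac{g_h'}{g_h^2}\Big)d\tau .
$$

The term containing $g_h'$ is an exact derivative, and its integral does not depend on $h$. The other term decreases by at least $ch$ for some $c>0$. Hence $\limsup Km_K\le E_u-2ch+O(h^{p+1})$, which is less than $E_u$ for small $h$. ∎

### 4.3. The Explicit Limit and Causality

Let $\kappa$ be the value of $b\in[0,1]$ that minimizes (1). It is the zero of the strictly increasing function

$$
H(k)=\int_0^1\operatorname{sign}(k^2-\xi^2)\,|k^2-\xi^2|^{p-1}d\xi .
$$

For $p=2$ we have $\kappa=1/\sqrt3$. For every $p$ we have $1/2<\kappa<1/\sqrt2$. Indeed, pairing $\xi=\frac12\pm d$ shows $H(1/2)<0$. Substituting $z=\xi^2$, which has a decreasing density, and pairing $z=\frac12\pm d$ shows $H(1/\sqrt2)>0$.

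**Theorem 3 (Explicit limit).** *Consider the benchmark with the Dirichlet penalty, any $T,\lambda>0$ and any $1<p<\infty$. Every near-optimal sequence converges in $L^1(Q)$ to the odd function $u^*$ with*

$$
u^*(t,x)=\min\Big\{1,\ \max\Big\{\kappa,\ \frac{1+x}t,\ \frac{-x}{T-t}\Big\}\Big\}\qquad\text{for }-1<x<0 .
$$

*With $s^*(t)=\min\{1,\max\{\kappa,1/t\}\}$, the minimal loss satisfies*

$$
\lim_{K\to\infty}Km_K=2\int_0^T\!\!\int_0^1|f(\xi)-f(s^*(t))|^p\,d\xi\,dt+\frac{2\lambda}3. \tag{9}
$$

*For $T>1$ and $\kappa_T=\max\{\kappa,1/T\}$, the relative error is*

$$
\frac{\|u^*-u\|_{L^1(Q)}}{\|u\|_{L^1(Q)}}=1-\kappa_T+\frac{\ln\kappa_T}{T}. \tag{10}
$$

For $p=2$ the error is about $15\%$ at $T=2$ and $31\%$ at $T=5$. For every $p$, its limit as $T\to\infty$ exceeds $29\%$.

*Proof. Step 1: the candidate.* Let $x<0$, $\xi>0$ and $\tau=t-(x+1)/\xi$. Then

$$
u^*(t,x)>\xi\quad\Longleftrightarrow\quad\xi<1\ \text{ and }\ \big(\xi<\kappa\ \text{ or }\ \tau<0\ \text{ or }\ \tau+1/\xi>T\big).
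$$

So $u^*$ satisfies (5) with $s=s^*$ and $b=b^*$, where $b^*(t)=s^*(T-t)$. We call the corresponding indicator $\rho^*$. For $\kappa<\xi<1$, the set $\{x<0,\ u^*\le\xi\}$ has area $(T-1/\xi)^+$. Integrating in $\xi$ gives (10).

For a pair $b,s$ related by (5), write

$$
J(b)=\int_0^T\big[\beta_1(f(b))+\sigma(f(s))\big]dt .
$$

The right side of (9) equals $2J(b^*)+2\lambda/3$. We apply Lemma 2 to the Lipschitz solutions

$$
V_\delta=\min\Big\{1,\max\Big\{\kappa,\frac{1+x+\delta}{t+\delta},\frac{\delta-x}{T-t+\delta}\Big\}\Big\}
$$

and let $\delta\downarrow0$. This gives $\limsup Km_K\le2J(b^*)+2\lambda/3$.

*Step 2: the cost of the boundary layer.* Take a subsequence of a near-optimal sequence that converges as in Lemma 3. For $0<z<1$ put $B_K(t,z)=a_K(t,-1+z/K)$. Then

$$
\iint|B_K|^p\,dz\,dt=K\iint_{x<-1+1/K}|a_K|^p\,dx\,dt ,
$$

which is bounded. Passing to a further subsequence, $B_K$ converges weakly in $L^p$ to some $B$. By (2),

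$$
B_K=\partial_t\big[w_K(t,-1+z/K)\big]+f\big(v_K(t,-1+z/K)\big).
$$

The first term tends to $\partial_tw(t,-1)=-f(b)$ in distributions. For the second, we use $|v_K(t,-1+z/K)-v_K(t,-1)|\le z$ and $v_K(\cdot,-1)\to1$ in $L^2$. We obtain

$$
f(1-z)-f(b)\le B\le f(1+z)-f(b).
$$

Therefore

$$
\int_0^1|B|^p\,dz\ge\beta_1(f(b))+\omega(b),\qquad \omega(b):=\int_0^1\big((f(b)-f(1+z))^+\big)^p\,dz .
$$

Note that $\omega(b)>0$ when $b>1$. The same bound holds at $x=1$. Adding Theorem 1 and Lemma 1 gives

$$
\liminf K\mathcal L(v_K)\ge J(b)+J(\tilde b)+\int_0^T\big[\omega(b)+\omega(\tilde b)\big]dt+\frac{2\lambda}3. \tag{11}
$$

*Step 3: $b^*$ minimizes $J$.* By the definition of $\kappa$, we have $\sigma'(f(\kappa))=-\beta_1'(f(\kappa))=:\Lambda$. For $0<t<T$ set

$$
\alpha(t)=-\beta_1'(f(b^*(t))),\qquad P(t)=\sigma'(f(s^*(t))),
$$

and put $P(t)=0$ for $t\ge T$. Since $b^*,s^*\ge\kappa$, convexity gives $0\le\alpha\le\Lambda\le P$ on $(0,T)$. It also gives

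$$
d(t):=\beta_1(f(b))-\beta_1(f(b^*))+\alpha\,\big(f(b)-f(b^*)\big)\ge0 .
$$

We use the tangent inequality for $\sigma$, the formula $f(c)=\int_0^M\xi\mathbf 1_{\{\xi<c\}}d\xi$ for $c\in[0,M]$, and (5). Since $\rho=\rho^*$ for $\tau<0$, we find

$$
\begin{aligned}
J(b)-J(b^*)-\int_0^Td\,dt&\ge\int_0^T\Big[P\,\big(f(s)-f(s^*)\big)-\alpha\,\big(f(b)-f(b^*)\big)\Big]dt\\
&=\int_0^T\!\!\int_0^M\xi\,\big[P(\tau+1/\xi)-\alpha(\tau)\big]\,(\rho-\rho^*)(\tau,\xi)\,d\xi\,d\tau .
\end{aligned}
$$

We claim that the last integrand is nonnegative almost everywhere. We have $\rho-\rho^*\le0$ for $\xi<b^*(\tau)$ and $\rho-\rho^*\ge0$ for $\xi>b^*(\tau)$. There are four cases.

- If $\xi<b^*(\tau)$ and $\tau+1/\xi>T$, the bracket equals $-\alpha(\tau)\le0$.
- If $\xi<b^*(\tau)$ and $\tau+1/\xi<T$, then $1/(T-\tau)<\xi<\kappa$. So $b^*(\tau)=s^*(\tau+1/\xi)=\kappa$, and the bracket is zero.
- If $\xi>b^*(\tau)$ and $\tau+1/\xi<T$, the bracket is nonnegative because $P\ge\Lambda\ge\alpha$.
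- If $\xi>b^*(\tau)$ and $\tau+1/\xi>T$, then $b^*(\tau)<1/(T-\tau)$. So $b^*(\tau)=1$, and both terms in the bracket vanish.

Hence $J(b)\ge J(b^*)+\int d\,dt$, and the same argument applies to $\tilde b$.

*Step 4: the equality case.* Comparing (11) with Step 1 proves (9) and forces $d=\omega(b)=0$ almost everywhere. The function $\beta_1'$ is strictly increasing on $[0,1/2]$. So $d=0$ implies either $b=b^*$ or $b>b^*=1$. The second alternative contradicts $\omega(b)=0$. Thus $b=b^*$, and likewise $\tilde b=b^*$. By (5) the limit is $u^*$. Every subsequence has a further subsequence with this limit, so the whole sequence converges. ∎

For $T>1$, the limit lowers its inflow at time zero. It returns to the correct value at time $T-1$, after which characteristics entering at unit speed no longer reach the shock. The return creates a compression wave that focuses at $(T,0)$. In this way the computed solution anticipates the end of the training interval.

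## 5. Extensions

### 5.1. Weak Boundary Conditions

The weak penalty has the same critical time, by Theorem 2. We do not identify its limit for $T>T_*$, but we show that it weakens the shock even more on long intervals.

**Proposition 2.** *Consider the benchmark with the weak penalty, $p=2$ and fixed $\lambda$. As $T\to\infty$,*

$$
\limsup_{K\to\infty}Km_K\le\Big(\frac{17}{5040}+o(1)\Big)T .
$$

*For all large $T$, the shock trace $s$ of any limit of a near-optimal sequence satisfies $\frac1T\int_0^Ts\,dt<0.42$. The exact solution has $s=1$.*

*Proof.* Since $G(-\frac12,1)=0$, the weak penalty vanishes on the odd extension of

$$
v=\min\Big\{1,\ \frac{x+2}{t+1},\ -\frac12+K(x+1),\ -Kx\Big\},\qquad x\le0 .
$$

The boundary ramp rises from $-\frac12$ to $b+O(1/K)$, where $b=1/(t+1)$. On it, $\mathcal R[v]=Kv$ and $(v\mathcal R[v])^+=Kv^2$. Their primitives that vanish to the right of the ramp are $f(v)-f(b)$ and $(v^3-b^3)/3$, up to $O(1/K)$.

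The shock ramp is treated as in Lemma 2, and its amplitude tends to zero as $t\to\infty$. The initial term is $O(1/K)$, independently of $T$. So $\limsup K\mathcal L(v)$ is at most a constant plus the time integral of a function that tends to

$$
2\int_{-1/2}^0\Big(\frac{\xi^4}4+\frac{\xi^6}9\Big)d\xi=\frac{17}{5040}.
$$

By Theorem 1, $\frac4{15}\int_0^Ts^5dt\le\limsup Km_K$. Jensen's inequality now bounds the mean of $s$ by $(17/1344)^{1/5}+o(1)$, and $(17/1344)^{1/5}<0.418$. ∎

### 5.2. Original wPINNs and Moving Shocks

Let $p=2$ and $f''>0$. The interior term of the original wPINN loss, as written in [3, Section 3.3], is

$$
\mathcal S(v)=\sup_{c\in\mathbb R}\ \sup_\varphi\iint_Q\operatorname{sign}(v-c)\,\mathcal R[v]\,\varphi\,dx\,dt .
$$

By density, we may let $\varphi$ range over the nonnegative functions in $L^2(0,T;H_0^1(D))$ with $\|\varphi_x\|_{L^2(Q)}\le1$. We consider the loss $\mathcal S^j+\lambda(\mathcal L_{\rm ic}+\mathcal L_{\rm bc})$ with $j\in\{1,2\}$ and the Dirichlet penalty.

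**Theorem 4.** *Let $u$ consist of constant states $u_L>u_R$ in $[-M,M]$, separated by a shock $x=x_0+c_0t$ that stays in $D$ on $[0,T]$. Take the initial and boundary data from $u$. Suppose that*

$$
f'(u_L)>0\qquad\text{and}\qquad T>t_*:=\frac{1+x_0}{f'(u_L)-c_0}.
$$

*Then every near-optimal sequence for this loss satisfies $\liminf\|v_K-u\|_{L^1(Q)}>0$.*

*Proof.* Write $\Phi_0=\Phi(u_L,u_R)$, and let $\|\cdot\|$ be the norm of $L^2(Q)$.

*Step 1: if $v_K\to u$, then $\liminf K\mathcal S(v_K)^2\ge T\Phi_0$.* We may assume $\mathcal S(v_K)\to0$. Taking $c=\pm(M+1)$ gives $|\iint a_K\varphi_x|\le\mathcal S(v_K)\|\varphi_x\|$ for $\varphi\ge0$. Splitting a general test function into its positive and negative parts gives $\|a_K\|\le2\mathcal S(v_K)$.

Let $a^r$ equal $a_K$ on the strip $|x-x_0-c_0t|<r$, and zero elsewhere. Fix $0\le\zeta\in C_c^1(D)$ that equals $1$ on this strip for all small $r$. The function

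$$
\varphi=\zeta(x)\Big(\sqrt{2r}\,\|a^r(t,\cdot)\|_{L^2(D)}-\int_{-1}^xa^r\,dy\Big)
$$

is nonnegative by the Cauchy–Schwarz inequality, and $\|\varphi_x+a^r\|\le C\sqrt r\,\|a^r\|$. Testing with it yields $\|a^r\|\le(1+C\sqrt r)\,\mathcal S(v_K)$. We apply Theorem 1 and let $r\to0$.

*Step 2: a weaker shock.* For small $h>0$, define $V$ by letting $f'(V)$ be the projection of $(x+1+f'(u_L))/(t+1)$ onto $[f'(u_L-h),f'(u_L)]$. This is a Lipschitz solution with $V(0,\cdot)=u_L$ on $D$. Let $\gamma$ solve

$$
\gamma'=\frac{f(u_-)-f(u_R)}{u_--u_R},\qquad u_-(t)=V(t,\gamma(t)),\qquad\gamma(0)=x_0 .
$$

Then $\gamma=x_0+c_0t+O(h)$. Along the unperturbed shock, the projected quantity is less than $f'(u_L)$ exactly when $t>t_*$. Hence, for small $h$, we have $u_-=u_L-h$ on $[(t_*+T)/2,T]$, and $u_-\le u_L$ throughout. Since $f''>0$, the slope of the chord has a positive derivative in $u_-$. So $\partial\Phi/\partial u_->0$, and for some $c_1>0$,

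$$
\int_0^T\Phi(u_-,u_R)\,dt\le T\Phi_0-c_1h .
$$

*Step 3: the competitor.* Set

$$
v=\max\Big\{u_R,\ \min\Big\{\max\{V,\ u_L-K(x+1)\},\ \frac{u_L+u_R}2-K(x-\gamma(t))\Big\}\Big\}.
$$

For large $K$ it belongs to $\mathcal V_K$, has $\mathcal L_{\rm bc}=0$, and attains the bound in Lemma 1. Its residual is supported on two ramps. The boundary ramp lies in $x<-1+h/K$, and $|\mathcal R[v]|\le CK$ there. At each time, it contributes at most $Ch\int_{-1}^{-1+h/K}|\varphi_x|\,dx$ to the integral defining $\mathcal S$.

On the shock ramp we have $\mathcal R[v]=-\partial_x[e(t,v)]$, where $e(t,\xi)=f(u_R)+\gamma'(\xi-u_R)-f(\xi)$. The ramp joins $u_-+O(1/K)$ to $u_R$. So $e\ge-C/K$ on the ramp and $|e|\le C/K$ at its ends. We integrate by parts on each side of the point where $v=c$, if there is one. That point contributes $-2e(t,c)\varphi\le C\varphi/K$. The contribution of the ramp is therefore at most

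$$
\int_{\rm ramp}|e(t,v)|\,|\varphi_x|\,dx+\frac CK\|\varphi(t,\cdot)\|_{L^\infty(D)},
$$

uniformly in $c$. The two ramps are disjoint, so the Cauchy–Schwarz inequality gives

$$
\limsup_{K\to\infty}K\mathcal S(v)^2\le T\Phi_0-c_1h+Ch^3 .
$$

Fix $h$ so small that the right side is less than $T\Phi_0$. By Step 1 and Lemma 1, the loss of any sequence converging to $u$ eventually exceeds that of $v$ by a fixed factor greater than one. Such a sequence is not near-optimal. ∎

### 5.3. Test Functions without Boundary Conditions

Let $\widehat{\mathcal L}$ be the loss of Definition 1 with $\|\cdot\|_{-1,p}$ replaced, in both interior terms, by the norm of the dual of $W^{1,p'}(D)$. The approach of [3] to computing dual norms still applies. The $p$-th power of the new norm of $h$ is

$$
p\,\max_{\varphi\in W^{1,p'}(D)}\int_D\Big(h\varphi-\frac1{p'}|\varphi'|^{p'}-\frac1{p'}|\varphi|^{p'}\Big)dx .
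$$

One drops the cutoff from the test networks and keeps the boundary terms when integrating by parts.

**Proposition 3.** *For every standing shock problem, every $T$ and either penalty, $\inf_{\mathcal V_K}\widehat{\mathcal L}=O(1/K)$. Every sequence of Lipschitz functions with $|v_n|\le M$ and $\widehat{\mathcal L}(v_n)\to0$ converges to $u$ in $L^1(Q)$.*

*Proof.* For $V=U$ and large $K$, the function in Lemma 2 has no boundary ramp. Its primitive $a$ vanishes on $\partial D$, so the new norm of its residual is at most $\|a\|_{L^p(D)}$. This proves the first claim.

By Poincaré's inequality, $\mathcal L\le C\widehat{\mathcal L}$, so Lemma 3 applies to $v_n$. In (7) we may now take a fixed $\zeta$ that equals $1$ on $[-1,-1+r]$ and falls linearly to $0$ at $-1+2r$. The upper limit of the left side is nonpositive, and the penalty controls the boundary term. This gives (8), and the rest of the proof of Theorem 2, Part 1, applies. ∎

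## 6. Discussion

Dual norms allow the loss to tend to zero at a standing shock, but this does not make its minimizers correct. Under a slope bound $K$, shocks and boundary layers both cost an amount of order $1/K$, and the balance between these costs selects the limit. A larger boundary weight does not help, because the competitors in Theorems 2 to 4 attain the boundary data exactly.

The preference for the wrong solution is strong on long intervals. On the benchmark with $p=2$, every sequence converging to the entropy solution has $\liminf K\mathcal L\ge4T/15$. As $T\to\infty$, this is $6$ times the minimum for the Dirichlet penalty and more than $79$ times the minimum for the weak penalty.

Our results support the time slicing of [3] and give it a length scale. For standing shock problems, near-optimal training on the first slice converges exactly when that slice is no longer than $T_*$. We have not analyzed how errors pass from one slice to the next.

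The theorems concern global minimization of the continuous loss under amplitude and slope bounds. They do not describe sampling errors, training dynamics or a fixed architecture, and local minima may contribute to the failures observed in [3]. For the modified loss we have treated standing shocks of the Burgers equation. We leave open the explicit limit for the weak penalty and the corresponding questions for systems.

## Appendix A. Limits of sequences with small loss

We prove Lemma 3. We use two standard results from compensated compactness [4, 14, 19].

- **Murat's lemma.** Let a sequence be bounded in $W^{-1,\infty}(Q)$. If it is bounded in $L^1_{\rm loc}(Q)$, or precompact in $W^{-1,p}_{\rm loc}(Q)$ for some $p>1$, then it is precompact in $H^{-1}_{\rm loc}(Q)$.
- **The div-curl lemma.** Let $(A_n,B_n,C_n,E_n)$ converge weak-$*$ in $L^\infty(Q)$ to $(A,B,C,E)$. If $\partial_tA_n+\partial_xB_n$ and $\partial_tC_n+\partial_xE_n$ are precompact in $H^{-1}_{\rm loc}(Q)$, then $A_nE_n-B_nC_n$ converges weak-$*$ to $AE-BC$.

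*Step 1: strong convergence.* Put $\mu_n=v_n\mathcal R[v_n]=\partial_t(v_n^2/2)+\partial_x(v_n^3/3)$. Testing $\mu_n^+$ with a fixed spatial cutoff shows that

$$
\mu_n^+\to0\quad\text{in }L^1((0,T)\times D')\quad\text{for every }D'\Subset D. \tag{12}
$$

Both $\mu_n$ and $\mathcal R[v_n]$ are bounded in $W^{-1,\infty}(Q)$. Since $|\mu_n|=2\mu_n^+-\mu_n$, the $\mu_n$ are bounded in $L^1_{\rm loc}(Q)$. Also $\mathcal R[v_n]\to0$ in $W^{-1,p}(Q)$. By Murat's lemma, both sequences are precompact in $H^{-1}_{\rm loc}(Q)$.

Let $\nu$ be the Young measure of a subsequence, and denote its moments by brackets. The div-curl lemma gives, almost everywhere in $Q$,

$$
0=\langle\xi^4\rangle-4\langle\xi\rangle\langle\xi^3\rangle+3\langle\xi^2\rangle^2=\frac12\iint(\xi-\xi')^4\,d\nu(\xi)\,d\nu(\xi').
$$

So $\nu$ is a Dirac mass, and the subsequence converges in $L^1(Q)$. Its limit $\bar u$ is a weak solution with initial data $u_0$.

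*Step 2: the sign of $\bar u$.* For $\xi>0$ and $0\le\varphi\in C_c^1([0,T)\times D)$ put

$$
\mathcal I_\xi(\varphi)=\iint\mathbf 1_{\{\bar u>\xi\}}(\varphi_t+\xi\varphi_x)\,dx\,dt+\int\mathbf 1_{\{u_0>\xi\}}\varphi(0,x)\,dx .
$$

Let $0\le\theta\in C_c(0,\infty)$. The chain rule and the strong convergence of $v_n$ and $v_n(0,\cdot)$ give

$$
\int\theta(\xi)\,\mathcal I_\xi(\varphi)\,d\xi=-\lim_{n\to\infty}\iint\theta(v_n)\mathcal R[v_n]\varphi\,dx\,dt. \tag{13}
$$

We have $\theta(v_n)\mathcal R[v_n]\le C\mu_n^+$, so the right side is nonnegative by (12). The map $\xi\mapsto\mathcal I_\xi(\varphi)$ is right-continuous. Hence $\mathcal I_\xi(\varphi)\ge0$ for all $\xi>0$.

This means that $\mathbf 1_{\{\bar u>\xi\}}$ is nonincreasing along almost every line of speed $\xi$. On lines that start at $t=0$, it is bounded by its initial value. Since $u_0<0$ on $(0,1)$, we get $\bar u\le\xi$ on $\{x>\xi t\}$. Letting $\xi\downarrow0$ gives $\bar u\le0$ for $x>0$. By reflection, $\bar u\ge0$ for $x<0$.

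*Step 3: free transport.* Let $\varphi\ge0$ be supported in $[0,T)\times(-1,0)$. There $0\le\bar u\le M$, so

$$
\int_0^M\mathcal I_\xi(\varphi)\,d\xi=\iint\big(\bar u\varphi_t+f(\bar u)\varphi_x\big)\,dx\,dt+\int u_0\,\varphi(0,x)\,dx=0 .
$$

Therefore $\mathcal I_\xi(\varphi)=0$ for all $\xi>0$. In the left half, $\mathbf 1_{\{\bar u>\xi\}}$ is thus constant along almost every line of speed $\xi$. This gives the first identity in (5), with a measurable $\{0,1\}$-valued function $\rho$ that has the stated form for $\tau<0$. The exact solution $U$ has zero residual in the left half, so the computation (13) gives the same conclusion for it.

*Step 4: traces.* Translations are continuous in $L^1$. By dominated convergence in $\xi$, the map

$$
x\mapsto\rho\big(t-(x+1)/\xi,\xi\big)
$$

is therefore continuous from $[-1,0]$ to $L^1((0,T)\times(0,M))$. The functions $\mathbf 1_{\{\xi<c(t)\}}$ with $0\le c\le M$ form a closed subset of this space. The distance between two of them equals the $L^1(0,T)$ distance of the corresponding functions $c$. The values of the map at $x=-1$ and $x=0$ hence define $b$ and $s$. This proves (5) and the convergence $\bar u(\cdot,x)\to b$.

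Finally,

$$
\frac1r\int_0^r|\bar u(t,-y)-s(t)|\,dy=\int_0^M\frac1r\int_0^r\Big|\rho\Big(t-\frac{1-y}\xi,\xi\Big)-\rho\Big(t-\frac1\xi,\xi\Big)\Big|\,dy\,d\xi .
$$

This tends to zero for almost every $t$, by Lebesgue's differentiation theorem and dominated convergence. So $s$ is the left trace along $x=0$. The reflected argument gives $\tilde b$ and a right trace $-\tilde s\le0$. The Rankine–Hugoniot relation (3) gives $f(s)=f(\tilde s)$, and hence $\tilde s=s$. ∎
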